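\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Lower Bounds on the Dark Matter Exponent of Balanced Gauss-Rice Networks with a Single Receptor Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{
In a balanced network of Gauss-Rice neurons, the abundance of nearly silent cells is set by the dark matter exponent $\gamma$. The density of firing rates diverges at zero if $\gamma<1$ and vanishes there if $\gamma>1$. Schmidt, Hiemeyer and Wolf calculated $\gamma$ by treating the recurrent input as Poisson. For one population of identical neurons with constant drive and one exponential receptor type, their equations admit $\gamma<1$ once the synaptic and membrane time constants differ by more than a factor of about $12.7$. We study the same network in the mean-field theory that keeps the full spike autocorrelation. We prove that every state with decaying correlations has $\gamma>1$ whenever the time constants differ by a factor of at least $12$, at any rate and coupling strength. The predicted dark phase is thus entirely absent. For arbitrary fixed time constants, we prove that the relative error of the Poisson formula for $\gamma^2$ decays no faster than the inverse logarithm of the mean rate, and we find the sharp constant. An example shows that fast background noise combined with slow synapses restores $\gamma<1$.
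}

\section{Introduction}

Many cortical neurons fire so rarely that they have been called the dark matter of the brain \cite{shoham}. Balanced networks suggest an economical explanation, since random connectivity gives even identical neurons very different rates \cite{vvs,roxin}. Schmidt, Hiemeyer and Wolf \cite{shw} made this mechanism explicit for the Gauss-Rice neuron, which fires at each upward threshold crossing and has no reset. They obtained the rate distribution in closed form. Its behavior at zero rate is governed by the ratio $\gamma$ of temporal to quenched voltage fluctuations, which they named the dark matter exponent.

Their equations for $\gamma$ assume a Poisson compound spike train. A sum of independent spike trains, however, inherits the autocorrelation of its components \cite{lindner}, so this function must also be found self-consistently. For integrate-and-fire networks this has been done numerically \cite{lerchner,dummer,wieland} and by analytical approximation \cite{meegen}. For rate units and stochastically spiking neurons, explicit equations are available \cite{scs,kadmon,schuecker,meegen}. Stability is known to constrain the width of rate distributions \cite{koulakov}, but the standard criterion for slow fluctuations \cite{kadmon,wieland} leaves room for $\gamma<1$. Exact variance formulas for threshold crossings \cite{aw,rawat} take the voltage covariance as given. To our knowledge, none of these results decides whether the dark phase of the Gauss-Rice network survives self-consistency.

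Here we show that, for identical neurons with constant drive and a single receptor type, it survives nowhere in the range of time constants for which it was predicted. The voltage correlation obeys a nonlinear differential equation of fourth order, and we bound all of its admissible solutions at once. The argument extends the energy method for rate networks \cite{scs}, in which white noise acts as an initial kinetic energy \cite{schuecker}. We then determine how accurate the Poisson equations can be in their most favorable regime, the limit of low rates.

\section{Methods}

\subsection{Network setup and mean-field states}

We consider the one-population model of \cite{shw} with equal thresholds $\Psi_0$. Each neuron receives a constant excitatory drive and on average $K$ random inputs of weight $-J/\sqrt K$. The postsynaptic potential $h$ has Fourier transform
\[
\hat h(\omega)=\frac1{(1+i\omega\tau_I)(1+i\omega\tau_M)},
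\]
with synaptic and membrane time constants $\tau_I,\tau_M>0$. We write $\tau_1\le\tau_2$ for these two constants in increasing order. The autocorrelation $k$ of $h$ is positive, with $\int k=1$ and $k(0)=1/\tau_q$, where $\tau_q=2(\tau_I+\tau_M)$.

In mean-field theory the voltage of a randomly chosen neuron is
\[
V(t)=\bar V+\alpha Z+\sigma\xi(t),\qquad\sigma>0 .
\]
Here $Z$ is standard normal and labels the neuron. The process $\xi$ is independent of $Z$, centered, stationary and Gaussian, with $C^1$ paths and unit variance. Its covariance $c(t)$ is required to tend to zero as $t\to\infty$. Let $s$ be the train of upcrossings of $\Psi_0$, let $\nu$ be its rate given $Z$, and put $\bar\nu=\E\nu$ and $q=\E\nu^2$. We call $V$ a \emph{state} if
\begin{equation}
\alpha^2=J^2q,\qquad \alpha^2+\sigma^2c(t)=J^2\,\E\big[(h*s)(0)\,(h*s)(t)\big].\label{eq:state}
\end{equation}
These are the usual equations for an asynchronous network with large $K$ \cite{lerchner,meegen}. Balance ties $\bar\nu$ to the drive and $\bar V$ adjusts accordingly, so we allow every $\bar V$. All our results concern solutions of Eq.~\eqref{eq:state}. We do not derive this equation from a finite network.

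\subsection{Firing rate distribution and Poisson closure}

As in \cite{shw}, put $\gamma=\sigma/\alpha$ and $\delta=(\Psi_0-\bar V)/\alpha$. With $\lambda=-\ddot c(0)$, Rice's formula gives
\[
\nu=\nu^{\max}e^{-v^2/2},\qquad \nu^{\max}=\frac{\sqrt\lambda}{2\pi},\qquad v=\frac{\delta-Z}{\gamma}.
\]
The functional form of the distribution in \cite{shw} therefore holds in every state. Its density behaves as $\nu^{\gamma^2-1+o(1)}$ for $\nu\to0$.

It is convenient to normalize the whole voltage. The process $X=(V-\bar V)/\sqrt{\alpha^2+\sigma^2}$ has covariance $\rho(t)$ and threshold $u$, where
\[
a=\frac1{1+\gamma^2},\qquad \rho=a+(1-a)c,\qquad u=\delta\sqrt a,\qquad \Lambda=-\ddot\rho(0).
\]
Gaussian integration gives
\begin{equation}
\bar\nu=\frac{\sqrt\Lambda}{2\pi}e^{-u^2/2},\qquad q=Q(a),\qquad
Q(\rho):=\frac{\Lambda\,e^{-u^2/(1+\rho)}}{4\pi^2\sqrt{1-\rho^2}}.\label{eq:moments}
\end{equation}

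The Poisson closure of \cite{shw} replaces the second equation in \eqref{eq:state} by $\sigma^2c=J^2\bar\nu k$. Then $\lambda=1/(\tau_I\tau_M)$ and
\begin{equation}
\gamma^2=\frac{\bar\nu}{\tau_qq}=\frac{\pi\sqrt{\tau_I\tau_M}}{\tau_I+\tau_M}\sqrt{1+a}\,\exp\frac{u^2(1-a)}{2(1+a)}\qquad\text{(Poisson closure)}.\label{eq:closure}
\end{equation}
This has a solution with $\gamma\le1$ exactly when $(\tau_I+\tau_M)/\sqrt{\tau_I\tau_M}\ge\pi\sqrt{3/2}$, that is, when $\tau_2/\tau_1\ge12.72\ldots$. At any fixed $u$, it has solutions with $\gamma\to0$ as $\tau_2/\tau_1\to\infty$.

\subsection{Spike pair statistics}

For a $C^1$ Gaussian process with nondegenerate two-point distributions, the density of pairs of upcrossings at lag $t\ne0$ is
\[
R(t)=p_t(u,u)\,\E\big[\dot X(0)_+\dot X(t)_+\mid X(0)=X(t)=u\big],
\]
where $p_t$ is the density of $(X(0),X(t))$ \cite[Ch.~3]{aw}. Write $\dot X(0)=U+W$ and $\dot X(t)=U-W$. Under the conditioning, $U$ and $W$ are independent Gaussians with $\E U=0$ and
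\begin{equation}
2\Var U=\Lambda-\ddot\rho-\frac{\dot\rho^2}{1-\rho},\qquad
2\Var W=\Lambda+\ddot\rho-\frac{\dot\rho^2}{1+\rho},\qquad
m:=\E W=-\frac{u\dot\rho}{1+\rho}.\label{eq:UW}
\end{equation}
Both velocities are positive when $U>|W|$, so
\begin{equation}
\Lambda R=\pi\,Q(\rho)\,\E(U^2-W^2)_+ .\label{eq:R}
\end{equation}

Let $N_1,N_2$ be the standard normal variables underlying $U,W$. The event $|N_1|>|N_2|$ has probability $\frac12$, and the integrals of $N_1^2$, $N_2^2$ and $N_2$ over it are $\frac12+\frac1\pi$, $\frac12-\frac1\pi$ and $0$. Integrating $U^2-W^2$ over this event shows that
\[
\pi\E(U^2-W^2)_+\ge\Var U+\Var W+\tfrac\pi2\big(\Var U-\Var W-m^2\big).
\]
Since $Q'/Q=\rho/(1-\rho^2)+u^2/(1+\rho)^2$, this reads
\begin{equation}
\Lambda R\ge Q(\rho)\Big(\Lambda-\frac{\dot\rho^2}{1-\rho^2}\Big)-\frac\pi2\frac{d}{dt}\big[Q(\rho)\dot\rho\big].\label{eq:Rlow}
\end{equation}

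\subsection{Membrane potential statistics}

With $g=J^2/(\alpha^2+\sigma^2)$, Eq.~\eqref{eq:state} becomes
\begin{equation}
a=gq,\qquad \rho=g(\bar\nu k+k*R).\label{eq:conv}
\end{equation}
In particular $\rho>0$. Away from the origin, the first three derivatives of $k$ are bounded in modulus by a multiple of $k$, so those of $\rho$ are bounded. As $R$ is continuous for $t>0$, we have there
\begin{equation}
\tau_1^2\tau_2^2\,\rho^{(4)}-(\tau_1^2+\tau_2^2)\,\ddot\rho+\rho=gR .\label{eq:ode}
\end{equation}
Moreover $k-\tau_2^2\ddot k=e^{-|t|/\tau_1}/(2\tau_1)$. Since $R\ge0$, Eq.~\eqref{eq:conv} implies
\begin{equation}
\rho-\tau_2^2\ddot\rho\ge\frac{g\bar\nu}{2\tau_1}e^{-|t|/\tau_1}.\label{eq:cone}
\end{equation}

\subsection{Slow fluctuations}

The next inequality is the stability criterion for slow fluctuations \cite{kadmon,wieland}. We check that it holds automatically in a state.

\begin{lemma}\label{lem:gain}
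In every state,
\[
G:=\frac{\E[\nu^2v^2]}{\gamma^2q}=\frac{aQ'(a)}{Q(a)}=\frac{a^2}{1-a^2}+\frac{au^2}{(1+a)^2}\le1 .
\]
\end{lemma}

\noindent\textit{Proof.} The equalities are Gaussian integrals. Fix $Z$ and tilt the law of $\xi$ by $e^{\epsilon\xi(0)-\epsilon^2/2}$. This adds $\epsilon c(t)$ to $\xi(t)$. Expanding Rice's formula for the shifted process to second order in $\epsilon$ gives
\begin{align*}
\operatorname{Cov}(s(t),\xi(0)\mid Z)&=\nu\big[vc+\sqrt{\pi/(2\lambda)}\,\dot c\big],\\
\operatorname{Cov}(s(t),\xi(0)^2\mid Z)&=\nu\big[(v^2-1)c^2+2v\sqrt{\pi/(2\lambda)}\,c\dot c+\dot c^2/\lambda\big].
\end{align*}
The first line is the known susceptibility $\chi=\nu\big(v+i\omega\sqrt{\pi/(2\lambda)}\big)$ \cite{tw}. Let $\mu_\xi$ be the spectral measure of $\xi$, and let $\mu_s$ be that of $s-\nu$, averaged over $Z$. Projection onto the linear functionals of $\xi$ gives $\mu_s\ge\E|\chi|^2\mu_\xi$. Eq.~\eqref{eq:state} gives $\gamma^2q\,\mu_\xi=|\hat h|^2\mu_s$. Hence
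\[
|\hat h(\omega)|^2\Big(G+\frac{\pi\omega^2}{2\gamma^2\lambda}\Big)\le1\quad\text{on the support of }\mu_\xi .
\]

It remains to show that this support contains $0$. Otherwise $\mu_s$ vanishes near $0$. Take a nonzero Schwartz function $f\ge0$ whose Fourier transform is supported in the gap. Then $\int fs$ is deterministic given $Z$. But its conditional covariance with $\xi(0)^2$ is $\nu$ times a quadratic polynomial in $v$ with leading coefficient $\int fc^2>0$. This vanishes for at most two values of $Z$, a contradiction. \hfill$\square$

\section{Results}

Lemma~\ref{lem:gain} gives $\gamma^2\ge\sqrt2-1$, which still permits a diverging rate density. Our main result excludes such a density for all time constants at which the Poisson closure predicts one.

\subsection{Absence of the dark phase}

\begin{theorem}\label{thm:main}
Consider one population with equal thresholds, constant drive and a single exponential receptor type. If $\tau_I$ and $\tau_M$ differ by a factor of at least $12$, then every state has $\gamma>1$. In particular, its firing rate density tends to zero at zero rate.
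\end{theorem}

For example, at $\tau_M=10\,$ms, $\tau_I=200\,$ms and $u=0$, Eq.~\eqref{eq:closure} gives $\gamma^2\approx0.83$. As the time constants separate further, the closure underestimates $\gamma$ by an unbounded factor.

To prove the theorem, suppose that $\gamma\le1$, so that $a\ge\frac12$. Choose the unit of time so that $\Lambda=1$. We show that $\rho$ cannot complete its first descent from $\rho(0)=1$.

\subsubsection{Constraints on the parameters}

The function $\rho Q'(\rho)/Q(\rho)$ increases on $[0,1)$, so by Lemma~\ref{lem:gain} it is at most one on $[0,a]$. Thus $Q(\rho)/\rho$ decreases on $(0,a]$. With $g_0=1/(2Q(\frac12))$ we obtain
\begin{equation}
g\ge g_0,\qquad g_0Q(\rho)\ge\rho\ \text{ for }0<\rho\le\tfrac12,\qquad u^2\le3.\label{eq:g0}
\end{equation}
Define
\[
\Gamma=\frac{\sqrt3}4,\qquad H=e^{u^2/6}\in[1,\sqrt e],\qquad P=\frac{\tau_1^2\tau_2^2}H,\qquad B=\frac{\tau_2^2}H,\qquad b=B-0.4 .
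\]
Eq.~\eqref{eq:cone} at $t=0$ gives $\tau_1(1+\tau_2^2)\ge g_0\bar\nu/2=\pi\Gamma H$. Since $\tau_2\ge12\tau_1$, we get $\tau_2(1+\tau_2^2)\ge16.3H$, and so $\tau_2\ge2.4$. Also $B\ge5$, because otherwise
\[
\tau_2(1+\tau_2^2)/H<\sqrt5\,(e^{-1/4}+5e^{1/4})<16.2 .
\]
Therefore
\begin{equation}
\tau_2^{-4}\le0.0302,\qquad b\ge4.6,\qquad Pb\ge0.92\,PB\ge0.92\Big(\pi\Gamma\,\frac{5.76}{6.76}\Big)^2>1.23 .\label{eq:numbers}
\end{equation}

\subsubsection{A weighted energy inequality}

Let $t_1$ be the first positive zero of $\dot\rho$, or $\infty$ if there is none. In the latter case $\dot\rho$ and $\ddot\rho$ tend to zero, because $\rho$ converges and its third derivative is bounded. Values at $t_1$ are then understood as limits.

On $(0,t_1)$ the variable $y=\sqrt{2(1-\rho)}$ increases from $0$ to some $y_1<\sqrt2$. Regard $\zeta=\dot y^2$ as a function of $y$. Then $\zeta(y_1)=0$, and $\zeta\le1$ because $\dot\rho^2\le1-\rho^2$ by Eq.~\eqref{eq:UW}. Put
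\[
C=\sqrt{1-y^2/4},\qquad x=\frac{u^2y^2}{8C^2},\qquad\text{so that}\qquad g_0Q(\rho)=\frac{H\Gamma e^{-x}}{yC}.
\]

For a constant $\kappa>0$, multiply Eq.~\eqref{eq:ode} by the nonnegative function $-(1+\kappa y)\dot\rho/H$ and integrate over $(0,t_1)$. Using $gR\ge g_0R$ and Eq.~\eqref{eq:Rlow}, we find (App.~\ref{app:parts})
\begin{equation}
0\ge\frac P2\Big[1-(1+\kappa y_1)\ddot\rho(t_1)^2+\kappa\int_0^{y_1}\big(\zeta^2+\tfrac54y^2\zeta'^2\big)dy\Big]+\Phi-\int_0^{y_1}\big(\ell-\tfrac12B\kappa y^2\big)\zeta\,dy,\label{eq:energy}
\end{equation}
where
\[
\Phi=\int_0^{y_1}(1+\kappa y)\,\frac{g_0Q(\rho)-\rho}H\,y\,dy,\qquad
\ell=\frac{\Gamma e^{-x}}{C^3}\Big[(1+\kappa y)\Big(1+\frac\pi4\rho+\frac\pi2x\Big)+\frac\pi4\kappa yC^2\Big].
\]
The term $\Phi$ measures the tendency of a neuron near threshold to cross it again. The weight $\ell$ measures the opposing repulsion between successive upcrossings.

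For $\kappa\ge5.75$, elementary estimates (App.~\ref{app:bounds}) give bounds that do not involve $u$:
\begin{align}
\ell-\tfrac12B\kappa y^2&\le\begin{cases}0.774+1.114\,\kappa y-\frac12b\kappa y^2,&y\le7/8,\\0,&y>7/8,\end{cases}\label{eq:ell}\\
\Phi&\ge\begin{cases}0.18\,y_1,&y_1\le1/2,\\0.0784-0.00129\,\kappa,&y_1>1/2.\end{cases}\label{eq:Phi}
\end{align}
At the endpoint, $0\le\ddot\rho(t_1)\le\rho(t_1)/\tau_2^2$ by Eq.~\eqref{eq:cone}. Since $y\rho^2\le\min(y,0.41)$, it follows that
\begin{equation}
(1+\kappa y_1)\ddot\rho(t_1)^2\le\tau_2^{-4}\big[1+\kappa\min(y_1,0.41)\big].\label{eq:end}
\end{equation}

\subsubsection{Choice of the weight}

First take $\kappa=5b/4\ge5.75$. As $\kappa\le5\tau_2^2/4$, the right side of Eq.~\eqref{eq:end} is less than one. The square bracket in Eq.~\eqref{eq:energy} is thus positive, and we may replace $P$ by the smaller number $p/b$, with $p=1.23$.

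Rescale $Y=by$ and define
\[
\psi(Y)=(0.62-0.219\,Y)_+,\qquad\varphi(Y)=\tfrac16Y(4-Y)_+ .
\]
We claim that
\[
\ell-\tfrac12B\kappa y^2\le\tfrac54\big[\psi+\partial_Y(Y\varphi)\big].
\]
For $Y<4$ we have $y<7/8$ and $\partial_Y(Y\varphi)=\frac43Y-\frac12Y^2$, so the claim follows from Eq.~\eqref{eq:ell}. For $Y>4$ the right side is zero, and both bounds in Eq.~\eqref{eq:ell} are nonpositive.

Multiply by $\zeta\ge0$, integrate by parts using $\zeta(y_1)=0$, and complete squares:
\begin{align*}
\int_0^{y_1}\big(\ell-\tfrac12B\kappa y^2\big)\zeta\,dy
&\le\frac5{4b}\int_0^{by_1}\big(\psi\zeta-\varphi\,Y\partial_Y\zeta\big)dY\\
&\le\frac{5p}8\int_0^{y_1}\big(\zeta^2+\tfrac54y^2\zeta'^2\big)dy+\frac5{8pb}\int_0^\infty\big(\psi^2+\tfrac45\varphi^2\big)dY .
\end{align*}
The first term cancels the quadratic term of Eq.~\eqref{eq:energy}. The last integral equals $0.62^3/0.657+512/675<1.122$. With Eqs.~\eqref{eq:numbers} and \eqref{eq:end}, what remains is
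\[
0\ge\frac1{2b}\Big[1.23\,(1-0.0302)-\frac{1.25\cdot1.122}{1.23}\Big]+\Phi-0.024\min(y_1,0.41).
\]
The bracket exceeds $0.05$. Hence
\[
\Phi<0.024\min(y_1,0.41)<0.01 .
\]
This contradicts Eq.~\eqref{eq:Phi} if $y_1\le\frac12$. It also does so if $y_1>\frac12$ and $b\le42$, since then $\kappa\le52.5$ and $\Phi>0.0106$.

In the remaining case, $y_1>\frac12$ and $b>42$, take $\kappa=8$. The square bracket in Eq.~\eqref{eq:energy} is again positive. Dropping it and using $0\le\zeta\le1$ gives
\[
0.068<\Phi\le\int_0^\infty\big(0.774+8.912\,y-168\,y^2\big)_+dy<0.067 .
\]
This contradiction proves Theorem~\ref{thm:main}. \hfill$\square$

\subsection{The error of the Poisson closure at low rates}

At low rates one expects nearly Poisson spike trains. We measure the error of the closure in a state by the number $\mathcal E$ defined through
\[
\gamma^2=(1+\mathcal E)\,\frac{\bar\nu}{\tau_qq}.
\]
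Eq.~\eqref{eq:closure} asserts that $\mathcal E=0$.

\begin{theorem}\label{thm:log}
In the network of Theorem~\ref{thm:main}, fix arbitrary $\tau_I,\tau_M>0$, with no condition on their ratio. Along every sequence of states with $\bar\nu\to0$,
\[
\liminf\ \mathcal E\,\ln\frac1{\tau_q\bar\nu}\ \ge\ \frac{(\tau_I+\tau_M)^2}{\sqrt3\,\pi\,\tau_I\tau_M}.
\]
There is a sequence of states with $\bar\nu\to0$ along which the limit exists and equals this constant.
\end{theorem}

The cause is the $|t|^3$ term in the voltage covariance, which is known to produce closely spaced crossings \cite{lh}.

\medskip\noindent\textit{Proof.} Now choose the unit of time so that $\tau_I\tau_M=1$, and put $T=\tau_I+\tau_M$. The function $k_0=k/k(0)$ has $\ddot k_0(0)=-1$ and $k_0^{(3)}(0+)=T$. By Eq.~\eqref{eq:moments} and Lemma~\ref{lem:gain},
\[
q/\bar\nu^2=(1-a^2)^{-1/2}e^{au^2/(1+a)}\le\sqrt2\,e^2 .
\]
Eq.~\eqref{eq:conv} therefore yields
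\[
\mathcal E=\eta+O(\bar\nu),\qquad \rho=\frac{k_0+k_0*R/\bar\nu}{1+\eta},\qquad \eta:=\frac1{\bar\nu}\int k_0R\,dt .
\]
For the lower bound it suffices to treat sequences with $\eta\to0$. For $|t|\le1$ and $j\le3$ we have $|k_0^{(j)}(t-t')|\le\mathrm{const}\cdot k_0(t')$. So $\rho\to k_0$ uniformly on $(0,1]$, together with three derivatives. In particular $\Lambda\to1$ and $u^2\sim2\ln(1/\bar\nu)$.

Fix $z>0$ and set $t=2Tz^2/u^2$. Taylor expansion of Eq.~\eqref{eq:UW} gives
\[
\Var U\sim Tt/6,\qquad\Var W\sim Tt/2,\qquad m^2/\Var W\to z^2 .
\]
Also $Q(\rho(t))\sim\bar\nu/(2\pi t)$. By Eq.~\eqref{eq:R},
\[
\frac{R(t)}{\bar\nu}\to\frac T4A(z),\qquad A(z)=\E\big(N_1^2/3-(N_2+z)^2\big)_+ .
\]
Since $u^2dt=4Tz\,dz$, Fatou's lemma gives
\begin{equation}
\liminf u^2\eta\ge2T^2\int_0^\infty zA(z)\,dz=\frac{2T^2}{\sqrt3\,\pi}.\label{eq:fatou}
\end{equation}
The integral is evaluated in App.~\ref{app:constant}. This proves the lower bound.

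App.~\ref{app:states} constructs states for all large $u$ such that $\bar\nu\to0$ and $\eta\to0$. In these states $\sup_{t\ge t_0}\rho(t)$ stays bounded away from one for each $t_0>0$. Fix a small $t_0$. For large $u$ and $t\le t_0$, both variances in Eq.~\eqref{eq:UW} are $O(t)$ and $m\ge ut/4$. As $U^2>W^2$ requires $|U|+|W-m|>m$, we get $R/\bar\nu\le Me^{-u^2t/M}$ with a constant $M$. For $t\ge t_0$, Eq.~\eqref{eq:R} shows that $R/\bar\nu$ is exponentially small in $u^2$, uniformly in $t$. Dominated convergence turns Eq.~\eqref{eq:fatou} into a limit with equality. \hfill$\square$

\subsection{Background noise restores the dark phase}

Theorem~\ref{thm:main} uses the fact that the network generates all of its own fluctuations. Suppose instead that each neuron also receives an independent Ornstein-Uhlenbeck current with time constant $\tau_A$. This adds to the second equation in \eqref{eq:state} a covariance with spectrum proportional to
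\[
S_A(\omega)=\frac1{(1+\omega^2\tau_A^2)(1+\omega^2\tau_M^2)} .
\]

\begin{proposition}\label{prop:noise}
Fix $\tau_A,\tau_M$ and a pair $(\gamma,\delta)$ with $G<1$. For every sufficiently large $\tau_I$, there is a noise strength for which the network has a state with exactly these $\gamma$ and $\delta$.
\end{proposition}

The proof is in App.~\ref{app:states}. At $\delta=0$ the condition is $\gamma^2>\sqrt2-1$, which includes values below one. The hypothesis of constant drive in Theorem~\ref{thm:main} therefore cannot be dropped.

\section{Discussion}

The form of the rate distribution in \cite{shw} remains exact when spike correlations are kept, but the equation for its exponent does not. In the closure, a slow synapse averages over many independent spikes and makes temporal fluctuations arbitrarily small relative to quenched ones. In the full equations, a slowly varying voltage produces clusters of crossings, which pass through the same synapse and renew the fluctuations. Theorem~\ref{thm:main} shows that this feedback removes the whole predicted dark phase of the single-receptor network with identical neurons and constant drive.

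Theorem~\ref{thm:log} limits any attempt to justify the closure at low rates, since no error bound by a positive power of $\bar\nu$ can hold. The constant is smallest for equal time constants, where it is about $0.74$. Even then the leading error term falls to one percent only at $\tau_q\bar\nu\approx10^{-32}$.

We have not proved $\gamma>1$ for ratios of time constants below $12$, where the closure itself predicts no dark phase. By Lemma~\ref{lem:gain}, a dark state there would need $\bar\nu>\nu^{\max}/10$. Our theorems also do not cover unequal thresholds, several populations or receptor mixtures, all of which are treated in \cite{shw}. Proposition~\ref{prop:noise} suggests that a fast AMPA component added to a slow NMDA current may act like background noise and permit $\gamma<1$. Proving this for a network without noise remains open.

\appendix
\section{Appendices}

\subsection{Derivation of the energy inequality}\label{app:parts}

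The multiplier is $w/H$ with $w=-(1+\kappa y)\dot\rho=-\dot\rho+\kappa y^2\dot y$. Using $\rho=1-y^2/2$, one checks by differentiation that
\begin{align*}
-\dot\rho\,\rho^{(4)}&=\frac d{dt}\big[\tfrac12\ddot\rho^2-\dot\rho\,\rho^{(3)}\big],\\
y^2\dot y\,\rho^{(4)}&=\frac d{dt}\big[y^2\dot y\,\rho^{(3)}+\tfrac12y\dot y^4+2y^2\dot y^2\ddot y+\tfrac12y^3\ddot y^2\big]-\tfrac12\dot y^5-\tfrac52y^2\dot y\ddot y^2 .
\end{align*}
The second bracket vanishes at $t=0$, because $\dot y$ and $y\ddot y=-\ddot\rho-\dot y^2$ are bounded. At $t_1$ it equals $y_1\ddot\rho(t_1)^2/2$. With $\ddot y=\zeta'/2$ we obtain
\begin{align*}
\int_0^{t_1}w\rho^{(4)}dt&=-\frac12\Big[1-(1+\kappa y_1)\ddot\rho(t_1)^2+\kappa\int_0^{y_1}\big(\zeta^2+\tfrac54y^2\zeta'^2\big)dy\Big],\\
-\int_0^{t_1}w\ddot\rho\,dt&=\kappa\int_0^{y_1}\big(y^2\zeta+\tfrac12y^3\zeta'\big)dy=-\frac\kappa2\int_0^{y_1}y^2\zeta\,dy .
\end{align*}

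For the right side of Eq.~\eqref{eq:ode}, regard $r=\dot\rho^2$ and $\Omega=1+\kappa y$ as functions of $\rho$. Then $\frac d{dt}(Q\dot\rho)=Q'r+Qr'/2$, and $Qr$ vanishes at both ends. Eq.~\eqref{eq:Rlow} and one integration by parts give
\[
\int_0^{t_1}wR\,dt\ge\int_{\rho(t_1)}^1\Big\{\Omega Q-r\Big[\frac{\Omega Q}{1-\rho^2}+\frac\pi4\big(\Omega Q'-\Omega'Q\big)\Big]\Big\}d\rho .
\]
Substitute $|d\rho|=y\,dy$, $r=y^2\zeta$, $1-\rho^2=y^2C^2$, $\Omega'=-\kappa/y$ and $Q'/Q=(\rho+2x)/(y^2C^2)$. After multiplication by $g_0/H$, the term containing $r$ becomes $-\int\ell\zeta\,dy$. Since $(\tau_1^2+\tau_2^2)/H\ge B$, Eq.~\eqref{eq:energy} follows.

\subsection{Bounds on the weights}\label{app:bounds}

\subsubsection{The repulsion term}

Let $y\le7/8$. Then
\[
\rho+C^2\frac{\kappa y}{1+\kappa y}\ge2-\frac4\pi .
\]
Indeed, $\rho>0.75$ for $y\le0.7$, and for larger $y$ both summands exceed $0.6$. This inequality says that $\ell$ decreases in $x\ge0$, so we may set $x=0$.

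By convexity in $y^2$, on this interval $C^{-1}\le1+0.147y^2$ and $C^{-3}\le1+0.491y^2$. As $\rho=2C^2-1$,
\[
\frac{1+\pi\rho/4}{C^3}=\frac{1-\pi/4}{C^3}+\frac{\pi}{2C}\le1+\frac\pi4+0.337\,y^2 .
\]
Therefore
\[
\ell\le0.774+1.114\,\kappa y+0.146\,y^2+0.196\,\kappa y^3 .
\]
For $\kappa\ge5.75$ and $y\le7/8$, the last two terms sum to at most $0.2\kappa y^2$. This gives the first line of Eq.~\eqref{eq:ell}.

For $7/8<y<\sqrt2$ we have $1+\pi\rho/4<\pi/2$, so $e^{-x}(1+\pi\rho/4+\pi x/2)\le\pi/2$. Also $1+\kappa y\le1.2\kappa y$, $yC^3\ge\frac12$ and $yC\ge0.78$. Thus
\[
\ell\le\frac{\pi\Gamma}4\Big(\frac{2.4}{yC^3}+\frac1{yC}\Big)\kappa y^2<2.1\,\kappa y^2<\tfrac12B\kappa y^2 .
\]

\subsubsection{The clustering term}

For $y\ge1$ the integrand of $\Phi$ is nonnegative by Eq.~\eqref{eq:g0}. For $y\le1$ we compare it with its form at $u=0$. Writing $\rho=\cos\theta$, put
\[
f(y)=\frac\Gamma C-y\rho=\frac{\Gamma-\sin\theta\cos\theta}C .
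\]
This function is positive for $y<2\sin(\pi/12)=0.517\ldots$ and negative from there to $y=1$. We have
\[
\frac{g_0Q-\rho}H\,y-f=y\rho\,(1-H^{-1})-\frac\Gamma C(1-e^{-x})\ge0 .
\]
Where $f\le0$, this follows from $x\le u^2/6$. For $y\le0.52$, it follows from $1-H^{-1}\ge u^2/8$, $x\le u^2y^2/7$ and $\rho/8>\Gamma y/(7C)$. Hence
\[
\Phi\ge\int_0^{\min(y_1,1)}(1+\kappa y)f\,dy .
\]

For $y_1\le\frac12$, this integral is at least $\int_0^{y_1}(\Gamma-y)dy\ge0.18y_1$. As a function of its upper limit, it first rises and then falls. Its value at $\frac12$ is at least $0.09$, and its value at $1$ is
\[
\frac{\sqrt3\,\pi}{12}-\frac38-\kappa\Big(\frac{26}{15}-\sqrt3\Big)\ge0.0784-0.00129\,\kappa .
\]
This proves Eq.~\eqref{eq:Phi}.

\subsection{The constant at low rates}\label{app:constant}

The function $A$ is even. Substituting $N_2+z=\beta|N_1|$ gives
\[
2\int_0^\infty zA(z)\,dz=\frac23\int_0^{1/\sqrt3}(1-3\beta^2)\,I(\beta)\,d\beta,\qquad I(\beta)=\E\big[|N_1|^3\,|\beta N_1-N_2|\big].
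\]
Here $I(0)=4/\pi$, $I'(0)=0$ and $I''=16/(\pi(1+\beta^2)^3)$, so
\[
I(\beta)=\frac2\pi\Big[3-\frac1{1+\beta^2}+3\beta\arctan\beta\Big].
\]
Integrated against $1-3\beta^2$, the three terms in the bracket give $2/\sqrt3$, $\sqrt3-2\pi/3$ and $2\pi/3-7/(2\sqrt3)$. Their sum is $\sqrt3/2$, and the result is $2/(\sqrt3\pi)$.

\subsection{Construction of states}\label{app:states}

\subsubsection{The spike spectrum}

Let $\mathcal S_M$ be the set of even spectral densities $S$ of unit variance with $\int S^2\le M$ and $M^{-1}\le\omega^4S\le M$ for $|\omega|\ge1$. The corresponding processes satisfy $\E(\dot\xi(t)-\dot\xi(0))^2=O(|t|)$, so they have $C^1$ paths, and their covariances tend to zero. Let $R_v$ be the pair density for upcrossings of the level $v$ by $\xi$, and define $D_v$ by
\[
R_v=\nu^2\Big(1+v^2c-\frac\pi{2\lambda}\ddot c\Big)+D_v .
\]

\begin{lemma}\label{lem:spec}
Uniformly on $\mathcal S_M$, we have $\|D_v\|_\infty=O(\nu)$ and $\|D_v\|_1\le\varepsilon_M(v)\,\nu$, where $\varepsilon_M$ is bounded and tends to zero as $|v|\to\infty$.
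\end{lemma}

\noindent\textit{Proof.} On $\mathcal S_M$ the number $\lambda$ is bounded above and below, and $\int(c^2+\dot c^2+\ddot c^2)dt$ is bounded.

For $|t|\le1$, apply Eq.~\eqref{eq:R} to $\xi$. We have $1-c^2\ge\mathrm{const}\cdot t^2$ and $e^{-v^2/(1+c)}\le e^{-v^2/2}$. Further, $\Var U$ is at most the variance of $(\dot\xi(0)+\dot\xi(t))/2-(\xi(t)-\xi(0))/t$, which is $O(|t|)$. So $R_v$ and $D_v$ are $O(\nu)$ there.

Fix $t_0\in(0,1]$. The covariance matrix $\Sigma_t$ of $(\xi(0),\dot\xi(0),\xi(t),\dot\xi(t))$ dominates the one belonging to the density $M^{-1}\omega^{-4}1_{|\omega|\ge1}$. The latter is continuous in $t$, nonsingular for $t\ne0$, and has a nonsingular limit. Thus all eigenvalues of $\Sigma_t$ exceed some $\epsilon(M,t_0)>0$ for $|t|\ge t_0$. The same holds on the segment from $\Sigma_t$ to $\Sigma_\infty=\operatorname{diag}(1,\lambda,1,\lambda)$.

Now $R_v$ is the integral of the product of the positive velocities against the Gaussian density with covariance $\Sigma_t$, with both positions set to $v$. Expand around $\Sigma_\infty$. The terms linear in $\dot c$ cancel by symmetry, and the terms of order at most one sum to $R_v-D_v$. Second derivatives of the density with respect to the covariance are bounded by the density times a polynomial of degree four. Taylor's theorem gives
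\begin{equation}
|D_v(t)|\le M'(1+v^6)\,e^{-v^2/(2-\epsilon)}\,(c^2+\dot c^2+\ddot c^2),\qquad|t|\ge t_0,\label{eq:D}
\end{equation}
with $M'$ depending on $M$ and $t_0$. Taking $t_0=1$ gives the uniform bounds. Letting first $|v|\to\infty$ and then $t_0\to0$ gives the limit. \hfill$\square$

\medskip
The spike spectrum averaged over $Z$ is therefore $\E|\chi|^2S+\bar\nu F$, where
\begin{equation}
F=1+\E\hat D_v/\bar\nu .\label{eq:F}
\end{equation}
The projection argument in Lemma~\ref{lem:gain} shows that $F\ge0$. Given $S$, $\gamma$ and $\delta$, set $\alpha^2=J^2q$ and $\sigma=\gamma\alpha$. With background spectrum $n\sigma^2S_A$, we then have a state provided that
\begin{equation}
S=\frac1\Delta\Big(\frac{\bar\nu}{\gamma^2q}|\hat h|^2F+nS_A\Big),\qquad
\Delta=1-|\hat h|^2\Big(G+\frac{\pi\omega^2}{2\gamma^2\lambda}\Big).\label{eq:fix}
\end{equation}

We solve this by the Schauder-Tychonoff theorem, which states that a continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point. The unknowns are an even function $F$ with values in a fixed interval, in the weak-$*$ topology of $L^\infty$, and one or two scalars. From them we build a density $S\in\mathcal S_M$. We then update $F$ by Eq.~\eqref{eq:F} and $\lambda$ by the second moment of $S$.

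Both maps below are continuous, for the following reason. The coefficients multiplying $F$ depend continuously on the scalars in $L^1((1+\omega^2)d\omega)$. So convergence of the unknowns implies pointwise convergence of $c,\dot c,\ddot c$, and hence of $\E D_v(t)$ for $t\ne0$. By Lemma~\ref{lem:spec}, these functions are bounded in $L^1\cap L^\infty$. They therefore converge weakly in $L^2$, and their uniformly bounded Fourier transforms converge weak-$*$.

\subsubsection{Low rates without noise}

Take $n=0$ and $\tau_I\tau_M=1$, and fix a large $u$. The unknowns range over
\[
|F-1|\le\tfrac12,\qquad\lambda\in[\tfrac16,6],\qquad\beta=\gamma^{-2}\in[0,u^{-3}].
\]
Here $G=O(1/u)$, so $\frac12\le\Delta\le1$. Let $S=|\hat h|^2F/(N\Delta)$, with $N$ chosen to give unit variance. Update $\beta$ to $q/(\bar\nu N)$.

Since $\frac12\le F/\Delta\le3$, we have $N\ge k(0)/2$, and the new $\lambda$ lies in $[\frac16,6]$. Also $S\in\mathcal S_M$ with $M$ independent of $u$. The new $\beta$ is positive and exponentially small in $u^2$ by Eq.~\eqref{eq:moments}.

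The level is $v=u\sqrt{1+\beta}-\sqrt\beta Z$. Under the weight $\nu/\bar\nu$ it is Gaussian, with mean $u/\sqrt{1+\beta}$ and variance $\beta/(1+\beta)$. Lemma~\ref{lem:spec} gives $\E\|D_v\|_1=o(\bar\nu)$, so the new $F$ tends uniformly to one. For large $u$ the map thus preserves its domain, and a fixed point solves Eq.~\eqref{eq:fix}.

For these states $\bar\nu\to0$. Moreover $\eta\to0$, because $R=\E R_v$ and $\E[\nu^2(1+v^2)]=o(\bar\nu)$. The eigenvalue bound above, together with $a\to0$, keeps $\rho(t)$ away from one for $t\ge t_0$. These are the properties used in Theorem~\ref{thm:log}.

\subsubsection{Slow synapses with noise}

Fix $(\gamma,\delta)$ with $G<1$, and put $\lambda_A=1/(\tau_A\tau_M)$. Choose $M$ so that the normalized $S_A$ lies in $\mathcal S_{M/2}$. The unknowns range over
\[
0\le F\le1+\sup\varepsilon_M,\qquad\lambda\in[\lambda_A/2,\,2\lambda_A].
\]
Define $S$ by Eq.~\eqref{eq:fix}, with $n$ chosen to give unit variance.

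Let $\tau_I\to\infty$. Since $|\hat h|\le1$ and $|\omega\hat h|\le1/\tau_I$, eventually $\Delta\ge(1-G)/2$, and $\Delta\to1$ uniformly away from $\omega=0$. Also $|\hat h|^2\to0$ in $L^2$ and in $L^1((1+\omega^2)d\omega)$, and $\omega^4|\hat h|^2\to0$ uniformly. So $n$ tends to a positive constant, and $S$ tends to the normalized $S_A$ in the same three senses, uniformly in the unknowns.

For large $\tau_I$ it follows that $S\in\mathcal S_M$ and that the new $\lambda$ is close to $\lambda_A$. The new $F$ lies in its range by Lemma~\ref{lem:spec}. A fixed point proves Proposition~\ref{prop:noise}. \hfill$\square$

\end{document}
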